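# Replaying Top-N Recommenders from Single-Item Logs via Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A click log that shows one random item per visit can replay any single-item bandit algorithm exactly. We ask how long such a log must be to replay an algorithm that recommends *lists*. We assume a fixed catalogue, i.i.d. contexts of unknown law, known position effects and conditionally independent clicks. The centered relevance has bounded norm under a bounded product kernel, and the relevance stays away from 0 and 1. For every context kernel of rank at least two and every list size at least two, we determine the minimax total variation error of replaying $T$ rounds from $N=RT$ logged visits, $R\ge1$. Up to powers of $\log N$, it is $R^{-1}\max_{j\le R}\sqrt{j\lambda_j}$, where $\lambda_j$ is the largest possible least eigenvalue of a $j\times j$ context kernel matrix. At fixed accuracy, a log of nearly linear length therefore suffices for every such kernel. Simulators that draw clicks from a fitted model can require $\Omega(T^{3/2})$ visits. The upper bound is attained by GPREPLAY, an algorithm that reverses Gaussian process updates.

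**Categories and Subject Descriptors:** H.3.4 [Systems and Software]: Performance evaluation

**Keywords:** Recommender systems; Offline evaluation; Kernel methods; Comparison of experiments

## 1. INTRODUCTION

A recommender that learns from clicks is hard to test offline, because its choices depend on its own past feedback. For single-item recommendation, Li et al. [10] solve this by rejection sampling. If each logged visit shows one of $n$ items at random, about $nT$ visits reproduce the law of a live run of $T$ rounds.

Vanchinathan, Nikolic, De Bona and Krause [19] met the limit of this method when evaluating their list recommender CGPRANK. Their Yahoo! log recorded one item per visit, while a list needs feedback on several items in the *same* context. They replayed real clicks for lists of size one, and drew clicks from a fitted regression model for longer lists.

CGPRANK itself rests on the assumption that a kernel relates the feedback in different contexts. This suggests a question: does that assumption also let a single-item log replay lists, and at what cost? We answer it with three results, in the model of Section 3.

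1. GPREPLAY turns the log into a table with a click for every item in each of $T$ contexts. The table supports any recommender and any list size, and Theorem 1 bounds its error.
2. For a fixed catalogue and any context kernel of rank at least two, no method improves on this bound by more than logarithmic factors, even for lists of size two (Theorem 2).
3. For Matérn and diagonal kernels, every simulator that draws fresh contexts and independent clicks from a fitted model needs a log that is longer by a power of $T$ (Theorem 3).

The second list position changes the cost of accuracy. For one item, error $\epsilon$ costs $O(T+\log(1/\epsilon))$ visits. For two or more it costs between $T/\epsilon$ and $T/\epsilon^2$, up to logarithms, and the context kernel determines where in this range the cost lies.

## 2. RELATED WORK

**Offline evaluation.** The replay method of [10] needs at most $2n(T+\ln(1/\epsilon))$ visits with probability $1-\epsilon$. Nicol et al. [13] study bootstrapping as a way to use the log more efficiently. Estimators for lists [11, 17] evaluate a fixed policy from logs that already contain lists. We know of no earlier guarantee for replaying a list learner from single-item logs.

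**Comparison of experiments.** Our error is a deficiency in the sense of Le Cam [8]. Gaussian linear experiments are ordered by their information matrices [6], and Cheng et al. [3] simulate adaptive policies from a fixed experiment in a particular Gaussian model. The closest nonparametric results are asymptotic equivalences with white noise. Brown and Low [2] treat univariate Gaussian regression. Reiß [14] treats Sobolev classes on a cube, including uniform random designs. Grama and Nussbaum [5] cover binary responses for univariate Hölder classes. These results preserve the sample size but require regular designs and specific smoothness classes. We give up logarithmic factors and handle binary responses, arbitrary bounded kernels and arbitrary unknown context laws.

**Transforming samples.** Splitting a Gaussian observation into independent parts is known as data fission [9], and Lemma 1 is a form of it. Lemma 2 follows the strategy of Lou et al. [12], who construct signed transitions and then truncate them. It is also related to Bernoulli factories [7], which use many tosses of a coin where we have one. Sample amplification [1] shows that producing convincing samples can be easier than learning their distribution. Theorems 1 and 3 exhibit a gap of this kind.

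## 3. PROBLEM STATEMENT

There is a set $\mathcal S$ of $n$ items, a standard Borel space $\mathcal Z$ of contexts, and a list size $2\le b\le n$. In round $t$, a context $z_t$ is drawn independently from an unknown law $\mu$. The recommender, which may use its history, shows distinct items $s_t^{[1]},\dots,s_t^{[b]}$. It receives conditionally independent clicks
$$y_t^{[i]}\sim\mathrm{Ber}\big(p(i)\,r(s_t^{[i]},z_t)\big).$$
As in [19], the position effects $1=p(1)\ge\dots\ge p(b)>0$ are known. The *transcript* consists of the contexts, lists and clicks of $T$ rounds.

Let $\kappa=\kappa_{\mathcal S}\cdot\kappa_{\mathcal Z}$ be a nonzero measurable product kernel with $0<\kappa_{\mathcal S}(s,s)\le1$ and $\kappa_{\mathcal Z}(z,z)\le1$. Fix $M>0$ and $0<c<1/2$. A relevance function is *admissible* if
$$r=\tfrac12+f,\qquad \|f\|_\kappa\le M,\qquad c\le r\le1-c,$$
where $\|\cdot\|_\kappa$ is the norm of the reproducing kernel Hilbert space (RKHS). Each slice $f(s,\cdot)$ then has $\kappa_{\mathcal Z}$-norm at most $M$. Our upper bound holds unchanged with any known offset in place of $1/2$, including the offset zero of [19].

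The *log* consists of $N$ independent entries $(z_i,s_i,y_i)$. Here $z_i\sim\mu$, the item $s_i$ is uniform and independent of $z_i$, and $y_i\sim\mathrm{Ber}(r(s_i,z_i))$.

A *replayer* is a randomized map from logs to transcripts. It may depend on the recommender and on all parameters except $r$ and $\mu$. Its error is the total variation (TV) distance between the laws of its output and of the live transcript, maximized over $\mu$ and admissible $r$. Let $\epsilon^*(N,T)$ be the least achievable error for the hardest recommender.

Write $R=N/T$, and define
$$\lambda_j=\sup_{z_1,\dots,z_j}\lambda_{\min}\big([\kappa_{\mathcal Z}(z_i,z_{i'})]_{i,i'\le j}\big),\qquad \Lambda(x)=\max_{1\le j\le x}\sqrt{j\lambda_j}.$$
Then $1\ge\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_2>0$ means that $\kappa_{\mathcal Z}$ has rank at least two.

## 4. GPREPLAY APPROACH AND ANALYSIS

A *true table* has $T$ independent rows. Each row holds a context $z\sim\mu$ and conditionally independent bits $\mathrm{Ber}(r(s,z))$, one for each item. Given a true table, we can run any recommender exactly: the click at position $i$ is the displayed item's bit times an independent $\mathrm{Ber}(p(i))$. It thus suffices to approximate a true table. There are three difficulties.

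1. Evidence must be borrowed from other contexts, and reusing it creates false correlations. Section 4.1 removes evidence from the model as it is used.
2. This removal is exact for Gaussian observations, but the log contains bits. Section 4.2 converts between the two.
3. Some contexts may resemble few others in the log. Section 4.3 bounds their number.

Section 4.4 assembles the algorithm and Section 4.5 analyzes it.

Throughout, $k=\lceil10\ln N\rceil$ and $\phi_i=\kappa_{\mathcal Z}(z_i,\cdot)$. We work in the span of $\phi_1,\dots,\phi_N$, which has dimension at most $N$. Let $f_s$ be the projection of $f(s,\cdot)$ onto this span. Then $\|f_s\|\le M$ and $r(s,z_i)=\frac12+\langle f_s,\phi_i\rangle$.

### 4.1 Sharing feedback across contexts

For an item $s$ we keep a *state* $(h,A)$, where $h$ is a vector and $A\succ0$. Ideally, $h\sim\mathcal N(f_s,A^{-1})$. Two operations act on a state at a feature $\phi$ with a precision $v>0$.

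- **Deposit** a number $G$. Set $A'=A+v\phi\phi^\top$ and $h'=A'^{-1}(Ah+vG\phi)$. This is the usual Gaussian process update.
- **Withdraw** a number $G$. This is *legal* if $A'=A-v\phi\phi^\top\succ0$, or equivalently if $v\phi^\top A^{-1}\phi<1$. Draw $\zeta\sim\mathcal N(0,1/v-\phi^\top A^{-1}\phi)$, return $G=\langle h,\phi\rangle+\zeta$, and set $h'=h-v\zeta A'^{-1}\phi$.

**LEMMA 1.** *Let $h\sim\mathcal N(f_s,A^{-1})$. A legal withdrawal yields independent variables $G\sim\mathcal N(\langle f_s,\phi\rangle,1/v)$ and $h'\sim\mathcal N(f_s,A'^{-1})$. Depositing an independent $G$ with this law also yields $h'\sim\mathcal N(f_s,A'^{-1})$.*

*Proof.* All variables are jointly Gaussian with the stated means. For a deposit, the covariance is $A'^{-1}(A+v\phi\phi^\top)A'^{-1}=A'^{-1}$.

For a withdrawal, put $x=\phi^\top A^{-1}\phi$, so that $A'^{-1}\phi=A^{-1}\phi/(1-vx)$. Then $\operatorname{Var}G=1/v$ and
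$$\operatorname{Cov}(h',G)=A^{-1}\phi-(1-vx)A'^{-1}\phi=0,$$
$$\operatorname{Cov}(h')=A^{-1}+\frac{vA^{-1}\phi\phi^\top A^{-1}}{1-vx}=A'^{-1}.\qquad\square$$

### 4.2 Converting between clicks and Gaussian observations

Call a law *nearly* $P$ if it is at most $(1+e^{-k})P$ as a measure. The next lemma uses one click to increase the precision of a Gaussian observation that we already have.

**LEMMA 2.** *Let $k$ exceed an absolute constant, and let $0<a\le1/(100\sqrt k)$. There is a randomized map $(V,Y)\mapsto U$ with the following property. For every $r\in[0,1]$, if $V\sim\mathcal N(ar,1)$ and $Y\sim\mathrm{Ber}(r)$ are independent, then $U$ is nearly $\mathcal N(ar\cosh(1/k),1)$.*

*Proof.* Let $\varphi$ be the standard normal density, and put
$$\psi(\theta)=2\sum_{j=1}^k\cosh(j/k)\frac{\sin j\theta}{j}.$$
The classical bound $|\sum_{j\le k}\sin(j\theta)/j|<2$ and the inequality $\cosh t-1\le t^2$ on $[0,1]$ give $|\psi|\le6$.

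Draw $\theta$ uniformly from $[0,2\pi]$. Then draw $\xi$ with density
$$\varphi(\xi)\big(1+Y\operatorname{clip}(a\psi(\theta)\xi)\big),$$
where clip truncates to $[-1,1]$. This is a density because clip is odd. Set $U_0=V\cos\theta+\xi\sin\theta$. Output $U=U_0$ if $|U_0|\le2\sqrt k$, and otherwise output a uniform point of $[-1,1]$.

Fix $|u|\le2\sqrt k$ and let $F(\theta)=\varphi(u-ar\cos\theta)$. The target density at $u$ is $F(\mathrm i/k)$. The function $F$ is entire, even and $2\pi$-periodic. On the strip $|\operatorname{Im}\theta|\le2$ we have $|\cos\theta|<4$. Since $a|u|\le1/50$, it follows that $\varphi(u)/2\le|F|\le2\varphi(u)$ there. The Fourier coefficients of $F$ therefore satisfy $|\hat F_j|\le2\varphi(u)e^{-2|j|}$.

If $\xi$ were standard normal, then given $\theta$ the density of $U_0$ at $u$ would be $F(\theta)$. Given also $U_0=u$, the law of $\xi$ would be that of
$$\xi'\sim\mathcal N\big((u-ar\cos\theta)\sin\theta,\ \cos^2\theta\big).$$
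Averaging over $Y$, the actual density of $U_0$ given $\theta$ is thus
$$F(\theta)\big(1+r\,\mathbb E\operatorname{clip}(a\psi(\theta)\xi')\big).$$
Without the clip, this equals $F(\theta)-\psi(\theta)F'(\theta)$. The clip acts only when $|\xi'|>16\sqrt k$, whereas $|\mathbb E\xi'|\le3\sqrt k$ and $\operatorname{Var}\xi'\le1$. It therefore changes the density by $O(e^{-2k})\varphi(u)$.

Integration by parts gives
$$\frac1{2\pi}\int_0^{2\pi}(F-\psi F')=\frac1{2\pi}\int_0^{2\pi}F\,(1+\psi')=\sum_{|j|\le k}\hat F_j\cosh(j/k).$$
Since $F$ is even, the same sum over all integers $j$ equals $F(\mathrm i/k)$. The omitted terms total $O(e^{-2k})\varphi(u)$.

Hence on $[-2\sqrt k,2\sqrt k]$, the density of $U_0$ is $1+O(e^{-2k})$ times the target density. The target has mass $O(e^{-2k})$ outside this interval, so $U_0$ does too. That mass is moved to $[-1,1]$, where the target density exceeds an absolute constant. The density of $U$ is thus at most $1+O(e^{-2k})\le1+e^{-k}$ times the target everywhere. $\square$

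The opposite conversion uses the margin $c$.

**LEMMA 3.** *Let $w=2k/c^2$, $r\in[c,1-c]$ and $X\sim\mathcal N(r,1/w)$. A bit whose conditional mean is $X$ truncated to $[0,1]$ is nearly $\mathrm{Ber}(r)$.*

*Proof.* Truncation changes the mean by at most
$$\mathbb E\big[|X-r|\,\mathbf 1\{|X-r|>c\}\big]\le w^{-1/2}e^{-wc^2/2}\le ce^{-k}.$$
Both outcomes of $\mathrm{Ber}(r)$ have probability at least $c$. $\square$

Put $\eta=\sinh^2(1/k)$ and $v_*=1/(10^4k)$. The lemmas give two composite operations.

- **Absorb**$(i,v)$, for $v\le v_*$. Withdraw $G$ at $\phi_i$ with precision $v$. Apply Lemma 2 with $a=\sqrt v$, $V=a(G+\frac12)$ and $Y=y_i$. Deposit $U/\sqrt{(1+\eta)v}-\frac12$ at $\phi_i$ with precision $(1+\eta)v$. In total, $A$ increases by $\eta v\phi_i\phi_i^\top$.
- **Emit**$(i)$. Withdraw $G$ at $\phi_i$ with precision $w$, and return the bit of Lemma 3 for $X=G+\frac12$.

### 4.3 Separating rare contexts

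Fix $\rho>0$ and $\tau\in[1/N,1)$. For a set $\mathcal C$ of log indices, write $\Sigma_{\mathcal C}=\rho I+\sum_{i\in\mathcal C}\phi_i\phi_i^\top$. Call $\mathcal C$ *stable* if $\phi_i^\top\Sigma_{\mathcal C}^{-1}\phi_i\le\tau$ for all $i\in\mathcal C$.

A union of stable sets is stable, so there is a largest one, which we call the *core*. It is found by starting from all indices and repeatedly deleting one that violates the inequality, as in the outlier removal of Dunagan and Vempala [4]. No member of a stable set is ever deleted.

We use the restricted invertibility theorem of Spielman and Srivastava [15] in the following special case. *An orthogonal projection matrix of order $J$ and rank $H\ge4$ has a principal submatrix of order $\lfloor H/4\rfloor$ whose least eigenvalue is at least $H/(4J)$.*

**LEMMA 4.** *If $\lambda\ge\max(\lambda_j,\lambda_1/N)$ and $\rho=16k\lambda/\tau$, then at most $8jk/\tau$ indices lie outside the core.*

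*Proof.* Suppose that $J\ge1$ indices are deleted, and let $\mathbf K$ be their kernel matrix. We bound its log determinant in two ways, the first being the usual information gain argument [16].

Add the deleted terms $\phi_i\phi_i^\top$ to $\rho I$ in reverse order of deletion. Just after index $i$ is added, the current matrix $\Sigma'$ is dominated by the matrix from which $i$ was deleted. Hence $\phi_i^\top\Sigma'^{-1}\phi_i>\tau$, and this step multiplied the determinant by more than $1/(1-\tau)$. Therefore $\ln\det(I+\mathbf K/\rho)\ge J\tau$.

Let $H(y)$ count the eigenvalues of $\mathbf K$ above $y>0$. Then $\mathbf K\succeq y\Pi$ for a projection $\Pi$ of rank $H(y)$. If $H(y)\ge4j$, restricted invertibility gives $\lambda\ge yH(y)/(4J)$. In all cases,
$$H(y)\le4j+J\min(1,4\lambda/y).$$
No eigenvalue exceeds $N\lambda_1\le N^2\rho$. With $x=4\lambda/\rho=\tau/(4k)$, we obtain
$$J\tau\le\int_0^{N\lambda_1}\frac{H(y)}{\rho+y}\,dy\le4j\ln(1+N^2)+Jx\big(1+\ln(1+1/x)\big)\le4jk+\frac{J\tau}2.\qquad\square$$

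### 4.4 Choosing the parameters

Set
$$m=\Big\lfloor\frac N{4nk^2}\Big\rfloor,\quad \beta=\frac mN,\quad W=\frac{\eta\beta v_*}2,\quad \omega=\frac W{2w},\quad \tau=\frac\omega{64k},\quad B=\Big\lfloor\frac{\omega R}2\Big\rfloor .$$
Thus $\omega=\Theta(c^2/(nk^6))$. For each *level* $\ell=0,\dots,\lfloor\log_2B\rfloor$, let $\mathcal C_\ell$ be the core for
$$\rho_\ell=\frac{16k\,\Lambda(B)^2}{2^\ell\tau},$$
and let $\Sigma_\ell$ be its matrix. Since $\rho_0\ge\lambda_1/\tau$, the core $\mathcal C_0$ contains every index. Higher levels will have less bias, but they cover fewer contexts.

> **Algorithm 1: GPREPLAY**
>
> 1. Call the first $BT$ entries *targets*, and divide them into $B$ consecutive blocks of size $T$. Assign each target to the highest level whose core contains it. Let $\mathcal T_\ell$ be the set of targets at level $\ell$.
> 2. For each item $s$, level $\ell$ and epoch $e=1,\dots,k$, take as a batch the next $m$ unused non-target entries that show $s$.
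> 3. For each item $s$ and level $\ell$, independently:
>    - Set $A=2W\rho_\ell I$ and draw $h\sim\mathcal N(0,A^{-1})$.
>    - For $e=1,\dots,k$, call Absorb$(i,2^{e-k}v_*)$ for every $i$ in batch $(s,\ell,e)$ that lies in $\mathcal C_\ell$.
>    - For every $i\in\mathcal T_\ell$, record Emit$(i)$ as the bit of item $s$ in context $z_i$.
> 4. Output the contexts and bits of one uniformly random block.
>
> If a batch cannot be filled or a withdrawal is illegal, output an arbitrary table.

The initial $h$ is a sample from a scaled Gaussian process prior, which the algorithm treats as if it were an observation of $f_s$. This is the main source of error. Step 4 spreads that error over $B$ blocks and keeps only one of them.

### 4.5 Error analysis of GPREPLAY

**THEOREM 1.** *There is an absolute constant $C$ such that the following holds whenever $N\ge3$ and $N\ge Cc^{-2}nT\ln^7N$. For every $\mu$ and every admissible $r$, the TV distance between the output of GPREPLAY and a true table is at most*
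$$\frac{Cn^2M\ln^{10}N}{c^3}\cdot\frac{\Lambda(R/n)}{R}+\frac1N .$$
*The same bound holds for $\epsilon^*(N,T)$, for every list size and all position effects.*

*Proof.* For large $C$, Lemma 2 applies, and we have $\tau\ge1/N$, $1\le B\le R/n$ and $\omega/4\le BT/N\le\omega/2$. The definitions also give $\omega\le\beta$ and $\tau\le\eta\beta/8$. Call the logged contexts and items the *design*. It determines the cores, the batches and all the matrices $A$.

**Step 1: the design is regular.** By the scalar Chernoff bound, all batches can be filled except with probability $ne^{-N/(16n)}$.

We next use the matrix Chernoff bound for sampling without replacement [18, Theorem 2.2]. *Let $X_1,\dots,X_N$ be positive semidefinite, of dimension at most $N$ and norm at most $2\tau$, with sum $I$. The sum over a uniformly random set of $xN$ indices lies between $\frac x2I$ and $2xI$, except with probability $2Ne^{-x/(16\tau)}$.*

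Condition on the logged items and on the multiset of contexts. The order of the contexts is then uniformly random, and permuting the contexts permutes the cores accordingly. Each batch is thus a uniformly random sample from the multiset, as is the set of targets. Apply the bound to
$$X_i=\Sigma_\ell^{-1/2}\big(\rho_\ell I/N+\mathbf 1\{i\in\mathcal C_\ell\}\phi_i\phi_i^\top\big)\Sigma_\ell^{-1/2}.$$
For a batch or the target set $\mathcal I$, of size $xN$, this gives
$$\frac x2\Sigma_\ell\preceq x\rho_\ell I+\sum_{i\in\mathcal I\cap\mathcal C_\ell}\phi_i\phi_i^\top\preceq2x\Sigma_\ell. \tag{1}$$
The failure probability is at most $2Ne^{-k}$, because $x\ge\omega/4$. Call the design *good* if all batches are filled and (1) holds for each batch at its level and for the targets at every level. By a union bound, this has probability at least $1-N^{-2}$.

Below the highest level, $\mathcal T_\ell$ avoids $\mathcal C_{\ell+1}$. The same symmetry and Lemma 4 give $\mathbb E|\mathcal T_\ell|\le(\omega/2)\cdot8\cdot2^{\ell+1}k/\tau$. At the highest level, $B<2^{\ell+1}$. So at every level,
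$$\mathbb E\min(B,|\mathcal T_\ell|)\le512\,k^22^\ell. \tag{2}$$

**Step 2: all withdrawals are legal.** Fix a good design, an item $s$ and a level $\ell$. Write $v_e=2^{e-k}v_*$. Each completed absorption increases $A$. In the first epoch, since $\rho_\ell\ge\lambda_1/(\tau N)$,
$$v_1\phi_i^\top A^{-1}\phi_i\le\frac{2^{1-k}\lambda_1}{\eta\beta\rho_\ell}\le2^{1-k}N<1.$$
After epoch $e$, inequality (1) and $2W\ge\eta\beta v_e$ give $A\succeq\frac12\eta\beta v_e\Sigma_\ell$. In epoch $e+1$, stability then gives
$$v_{e+1}\phi_i^\top A^{-1}\phi_i\le\frac{4\tau}{\eta\beta}\le\frac12.$$
After the last epoch, $A\succeq W\Sigma_\ell$. By (1), the emissions together remove at most $w\omega\Sigma_\ell=\frac W2\Sigma_\ell$. They are therefore legal too.

**Step 3: each state has small total error.** Keep the good design, $s$ and $\ell$ fixed. Let $Q$ be the joint law of the emitted bits, and let $P=\bigotimes_{i\in\mathcal T_\ell}\mathrm{Ber}(r(s,z_i))$. Let $Q^*$ be the law of the bits when the initial $h$ is instead centered at $f_s$. Data processing gives
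$$\mathrm{KL}(Q\|Q^*)\le W\rho_\ell\|f_s\|^2.$$

Consider the run centered at $f_s$. After $t$ calls to Absorb or Emit, the joint law of $h$ and the emitted bits is at most $(1+e^{-k})^t$ times the product of $\mathcal N(f_s,A^{-1})$ and the correct Bernoulli laws. This follows by induction from Lemmas 1–3, because randomized maps preserve inequalities between measures and each absorption uses a fresh independent click. There are at most $N$ calls, so $Q^*\le(1+e^{-k})^NP$. Hence
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q^*)+\mathbb E_Q\ln\frac{Q^*}P\le\frac{2^{12}k^3M^2\Lambda(B)^2}{c^2\,2^\ell}+N^{-9}. \tag{3}$$

**Step 4: a random block has much smaller error.** Let $Q_j$ and $P_j$ be the marginals on block $j$. Since $P$ is a product measure, $\sum_j\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)$. At most $\min(B,|\mathcal T_\ell|)$ blocks meet $\mathcal T_\ell$. Pinsker's inequality and Cauchy–Schwarz give
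$$\frac1B\sum_{j=1}^B\mathrm{TV}(Q_j,P_j)\le\frac1B\sqrt{\tfrac12\min(B,|\mathcal T_\ell|)\,\mathrm{KL}(Q\|P)}.$$
Now integrate over good designs, using Jensen's inequality. The factors $2^\ell$ in (2) and (3) cancel, and the result is at most
$$\frac{2^{10}k^{5/2}M\Lambda(B)}{cB}+N^{-4}.$$

Given the design, the states for different pairs $(s,\ell)$ are independent, so the TV error of a block is at most the sum of their errors. There are at most $nk$ pairs. If all bits were drawn from their correct laws, the selected block would be a true table. Adding the probability of a bad design, and using $B\ge\omega R/4$, proves the theorem. $\square$

## 5. LOWER BOUNDS

Both bounds use a recommender that always shows the same list, and the same family of relevance functions.

Choose a unit vector $\alpha$ in the RKHS of $\kappa_{\mathcal S}$ with $\alpha(s)\ne0$ for all $s$. It exists because finitely many hyperplanes cannot cover that space. Number the items so that $a_s=|\alpha(s)|$ is nonincreasing, and note that $a_1\le1$. The recommender puts items 1 and 2 in positions 1 and 2.

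Let $c_0=\min(M,\frac12-c)$. Take contexts $z_1,\dots,z_j$, and possibly one more context $z_0$, whose kernel matrix has least eigenvalue at least $\lambda/2$, where $0<\lambda\le1$. For signs $\sigma\in\{\pm1\}^j$, let $g$ be the minimum norm function with $g(z_i)=\delta\sigma_i/2$, and with $g(z_0)=0$ if $z_0$ is present. Then $\|g\|^2\le j\delta^2/(2\lambda)$. Taking $f(s,z)=\alpha(s)g(z)$ and using $|f|\le\|f\|_\kappa$, we obtain an admissible relevance with
$$r(s,z_i)=\tfrac12\big(1+\alpha(s)\delta\sigma_i\big),\qquad\text{provided that }\delta\le c_0\sqrt{\lambda/j}. \tag{4}$$

Let $\sigma$ be uniformly random. Given the log, its coordinates are independent. Their posterior means have the form $m_i=\tanh\sum\operatorname{artanh}(\pm\alpha(s)\delta)$, with one term for each of the $N_i$ logged visits to $z_i$. Since $\tanh$ is subadditive on $[0,\infty)$,
$$|m_i|\le a_1\delta N_i. \tag{5}$$

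### 5.1 Arbitrary replayers

Two clicks in one live round can reveal more about $\sigma_i$ than one logged visit does. To imitate them, a replayer must favor contexts that were logged at least twice. When $\mu$ is unknown, this distorts the frequencies of the contexts.

**THEOREM 2.** *There is $c_1>0$, depending only on $\kappa_{\mathcal S}$, $p(2)$, $M$ and $c$, such that for all $N\ge T$ and all integers $1\le j\le R$,*
$$\epsilon^*(N,T)\ge\frac{c_1\sqrt{j\lambda_{j+1}}}{R\ln^2(2R)}.$$

*Proof.* Assume $\lambda_{j+1}>0$. Use (4) with the extra context $z_0$ and $\delta=c_0\sqrt{\lambda_{j+1}/j}\le1/2$. Choose the sign of $\alpha$ so that $\alpha(2)>0$. Put
$$L=\lceil\log_2R\rceil+1,\qquad\gamma_0=\frac{p(2)a_2}{1000},\qquad\gamma=\frac{\gamma_0}L.$$
Draw $q_1,\dots,q_j$ uniformly from $\{1,2,3\}$, independently of each other and of $\sigma$. Set $\mu(z_i)=\gamma q_i/N$, and give the remaining mass to $z_0$. The *rare* contexts $z_1,\dots,z_j$ have total mass at most $3\gamma/T$.

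Consider a replayer with error $\epsilon$. Write $\mathbb P$ for the live process and $\mathbb P'$ for the replayed one. The two laws of $(q,\sigma,\text{transcript})$ are within $\epsilon$ in TV. Let $F$ be the event that the transcript contains a rare context, and let $z_I$ be the first one.

**Step 1: the replayer seldom selects a repeated context.** In the live process,
$$(1-3\gamma)\frac{\gamma q_i}R\le\mathbb P(F,I=i\mid q)\le\frac{\gamma q_i}R.$$
With $\pi=\mathbb P(F)$, this gives $\pi\ge\gamma j/R$ and $\mathbb P(F,q_I=2)\ge(1-3\gamma)\pi/3$.

With the other parameters fixed, the likelihood of the log as a function of $q_i$ is proportional to $q_i^{N_i}\mu(z_0)^{N_0}$. The second factor varies with $q_i$ by a ratio of at most $e^{4\gamma}$. Therefore
$$\mathbb P'(q_i=2\mid\text{log})\le e^{4\gamma}\frac{2^{N_i}}{1+2^{N_i}+3^{N_i}}.$$
The fraction equals $1/3$ for $N_i\le1$, and is at most $2/7=1/3-1/21$ otherwise. Given the log, the replayed transcript is independent of $(q,\sigma)$. Hence
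$$(1-3\gamma)\frac\pi3-\epsilon\le\mathbb P'(F,q_I=2)\le e^{4\gamma}\Big(\frac{\pi+\epsilon}3-\frac{\mathbb P'(F,N_I\ge2)}{21}\Big).$$
Rearranging gives $\mathbb P'(F,N_I\ge2)\le49\gamma\pi+28\epsilon$.

Given $q$, each rare count $N_i$ is binomial with mean at most $3\gamma$. Thus
$$\sum_{i=1}^j\mathbb E'\big[N_i\mathbf 1\{N_i>L\}\big]\le(L+1)\sum_{i=1}^j\mathbb E'\binom{N_i}{L+1}\le j(3\gamma)^{L+1}\le9\gamma\pi.$$
Combining the last two bounds,
$$\mathbb E'\big[N_I\mathbf 1\{F,N_I\ge2\}\big]\le58\gamma_0\pi+28L\epsilon. \tag{6}$$

**Step 2: one logged visit cannot supply two clicks.** Let $E\subseteq F$ be the following event in the first rare round: position 2 is clicked, and position 1 is clicked if and only if $\alpha(1)>0$. Given $I$ and $\sigma$, its live probability is $\frac{p(2)}4(1+a_1\delta\sigma_I)(1+a_2\delta\sigma_I)$. In the live process $I$ is independent of $\sigma$, so
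$$\mathbb P(E)=\frac{\pi p(2)}4(1+a_1a_2\delta^2),\qquad\mathbb E[\sigma_I\mathbf 1_E]=\frac{\pi p(2)}4(a_1+a_2)\delta.$$
For the replayer, (5) and (6) give
$$\mathbb E'[\sigma_I\mathbf 1_E]\le a_1\delta\,\mathbb E'[N_I\mathbf 1_E]\le a_1\delta\big(\mathbb P(E)+\epsilon+58\gamma_0\pi+28L\epsilon\big).$$
The two expectations of $\sigma_I\mathbf 1_E$ differ by at most $2\epsilon$. It follows that
$$31L\epsilon\ge\pi\delta\Big(\frac{p(2)a_2}4(1-\delta^2)-58\gamma_0\Big)\ge\frac{p(2)a_2}8\,\pi\delta.$$
Finally, $\pi\delta\ge\gamma_0c_0\sqrt{j\lambda_{j+1}}/(LR)$. $\square$

### 5.2 Simulators based on a fitted model

A *fitted simulator* computes from the log a possibly random function $\hat r:\mathcal S\times\mathcal Z\to[0,1]$. It then runs the live protocol with $\hat r$ in place of $r$, on fresh contexts from the true $\mu$. This idealizes the procedure of [19]. It allows any estimator, including a draw from a posterior.

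**THEOREM 3.** *Suppose that $\lambda_j\ge(40/(a_1c_0))^2j/T$. Every fitted simulator with error at most $1/4$ requires*
$$N\ge\frac T{3200}\Big(\frac{\sqrt j}{32}-1\Big).$$

*Proof.* Use (4) with $\mu$ uniform on $z_1,\dots,z_j$, with $\alpha(1)>0$, and with $a_1\delta=40/\sqrt T$. If round $t$ has context $z_i$, let $X_t\in\mathbb R^j$ be $\sqrt j\,(2y_t^{[1]}-1)$ times the $i$th unit vector. Given $\hat r$, these vectors are i.i.d. with second moment matrix $I$ and some mean $\hat v$. In the live process their mean is $40\sigma/\sqrt{jT}$.

Let $S_1$ be the inner product of their average with $\sigma/\sqrt j$. Split the rounds into two groups of size at least $T/3$, and let $S_2$ be the inner product of the two group averages. Given $\hat r$ and $\sigma$, the means of $S_1$ and $S_2$ are $\langle\hat v,\sigma\rangle/\sqrt j$ and $\|\hat v\|^2$. Their variances are at most $1/T$ and $6\|\hat v\|^2/T+9j/T^2$. By Chebyshev's inequality, with probability at least $0.98$,
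$$\Big|S_1-\frac{\langle\hat v,\sigma\rangle}{\sqrt j}\Big|\le\frac{10}{\sqrt T},\qquad\big|S_2-\|\hat v\|^2\big|\le\frac{\|\hat v\|^2}2+\frac{350\sqrt j}T. \tag{7}$$

Applied to the live process, (7) shows that $S_1\ge30/\sqrt T$ and $S_2\le2750\sqrt j/T$ with probability at least $0.98$. The simulator must satisfy these two inequalities with probability at least $0.73$. By (7) again, with probability above $1/2$,
$$\langle\hat v,\sigma\rangle\ge20\sqrt{j/T},\qquad\|\hat v\|^2\le6200\sqrt j/T.$$
The vector $\hat u=\hat v/\|\hat v\|$, taken to be zero if $\hat v=0$, therefore has $\mathbb E\langle\hat u,\sigma\rangle^2\ge\sqrt j/32$.

Given the log, the signs are independent of each other and of $\hat u$. So $\mathbb E\langle\hat u,\sigma\rangle^2\le1+\sum_i\mathbb Em_i^2$. By Pinsker's inequality, this last sum is at most twice the mutual information between $\sigma$ and the log. Comparing each logged click with a fair coin bounds that information by $N(a_1\delta)^2$. Hence $\sqrt j/32\le1+3200N/T$. $\square$

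## 6. RESULTS AND DISCUSSION

**The minimax error.** The first two theorems match.

**COROLLARY 1.** *Suppose that $\lambda_2>0$. For all $N\ge T$ and $2\le b\le n$,*
$$\epsilon^*(N,T)=\Theta^*\big(\Lambda(R)/R\big).$$
*Here $\Theta^*$ hides powers of $\ln(2N)$ and constants depending on $n,\kappa_{\mathcal S},p(2),M,c,\lambda_1,\lambda_2$.*

*Proof.* The lower bound follows from Theorem 2, since
$$\max_{j\le R}j\lambda_{j+1}\ge\min(\tfrac12,\lambda_2/\lambda_1)\,\Lambda(R)^2.$$
The upper bound follows from Theorem 1 and $\Lambda(R)\ge\sqrt{\lambda_1}$. If the hypothesis of that theorem fails, then $R$ is polylogarithmic in $N$, and the trivial bound $\epsilon^*\le1$ suffices. $\square$

**How does the cost depend on the kernel?** The table gives the necessary and sufficient log length for error $\epsilon$ below a constant, up to powers of $\log(T/\epsilon)$.

| Context kernel | $\lambda_j$ | Log length |
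|---|---|---|
| Finite rank at least two, or Gaussian on $[0,1]^d$ | $O(1/j)$ | $T/\epsilon$ |
| Matérn on $[0,1]^d$, $\nu\ge d/2$ | $\Theta(j^{-2\nu/d})$ | $T/\epsilon$ |
| Matérn on $[0,1]^d$, $\nu<d/2$ | $\Theta(j^{-2\nu/d})$ | $T\epsilon^{-2d/(d+2\nu)}$ |
| Diffusion on $D\ge2$ nodes of bounded weighted degree | $\Theta(1)$ for $j\le D$ | $T\min(\sqrt D/\epsilon,\ 1/\epsilon^2)$ |
| Diagonal on an infinite set | $1$ | $T/\epsilon^2$ |

To verify the middle column, suppose that some $j$ noise-free observations leave posterior variance at most $v$ everywhere. Every kernel matrix of order $2j$ is then a matrix of rank at most $j$ plus a positive semidefinite matrix of trace at most $2jv$. Restricting to the null space of the first gives $\lambda_{2j}\le2v$.

For grids, $v=O(j^{-2\nu/d})$ for the Matérn kernel, and $v$ decays faster than any power for the Gaussian kernel [20, Chapter 11]. Matérn kernel matrices on grids have least eigenvalue $\Omega(j^{-2\nu/d})$ [20, Chapter 12]. For a diffusion kernel with fixed heat parameter, bounded degree bounds the spectrum of the Laplacian, so the eigenvalues of the kernel are bounded below.

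**How much does fitting a model lose?** At fixed accuracy, GPREPLAY needs $T\operatorname{polylog}T$ visits for every kernel in our model, because $\Lambda(R)\le\sqrt R$. By Theorem 3, a fitted simulator needs $\Omega(T^{1+d/(4\nu+2d)})$ visits for the Matérn kernel and $\Omega(T^{3/2})$ for the diagonal kernel on an infinite set. For a linear model of low dimension, such as the one fitted in [19], the theorem gives no separation in $T$.

**Other click models.** The table also supports any known rule that converts independent relevance bits into clicks. Examples are a user who stops at the first relevant item, and a user who clicks only the first relevant item of each known cluster. Theorem 1 applies to both without change.

**Limitations.** We have not determined the optimal dependence on $n$ or the powers of the logarithm. The constants are large, and we report no experiments. The lower bounds concern the law of the whole transcript under the worst context distribution. A single summary, such as a mean click rate, can be easier to estimate.

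## 7. CONCLUSION

Under a kernel model with independent clicks and relevance bounded away from 0 and 1, a single-item log can replay any list recommender. For a fixed catalogue and fixed accuracy, the log need only be longer than the experiment by logarithmic factors. The cost of higher accuracy is governed by the least eigenvalues of the context kernel matrices, and it already appears at list size two. Whether a log of length $O(T)$ suffices at fixed accuracy remains open.
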